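# Factuality Testing without Target Labels: Finite-Sample Guarantees and the Exact Limit of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

FactTest (Nie et al., 2024) guarantees, with confidence $1-\delta$, that a language model's wrong answers are accepted with probability at most $\alpha$. It needs annotated questions and, under covariate shift, the true density ratio. We determine how much power remains when these are taken away.

We assume that answers are grouped by meaning and that only one meaning agrees with the reference answer. Two conflicting samples then contain at least one hallucination. We use this fact to build a black-box test that has the same finite-sample guarantee and needs no annotations. If the model is not deterministic and the score consistently estimates the probability of correctness, the power of the test approaches an explicit value $\beta_\infty$. This value can be close to the oracle's power, and it never exceeds $\alpha$ divided by the model's accuracy.

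We prove that $\beta_\infty$ is the exact limit under unknown covariate shift. For atomless question distributions, no valid procedure exceeds it with probability above $\delta$, however many source labels and unlabeled target questions it sees. Under a non-degeneracy condition, we also identify the exact limit when a bound on the density ratio is known.

## 1 Introduction

A question-answering system can reduce hallucinations by withholding answers that fail a test. Nie et al. (2024) treat the design of this test as Neyman–Pearson (NP) classification. The Type I error is the probability of accepting an answer given that it is wrong. The power is the probability of accepting an answer given that it is right. Their method, FactTest, thresholds a certainty score at an order statistic of the scores of known hallucinations.

The guarantee depends on two resources. First, FactTest answers nothing until annotators have found $\log\delta/\log(1-\alpha)$ hallucinations. Second, if the annotations come from another distribution, its Theorem 3 requires the exact density ratio, although its experiments estimate that ratio. Impossibility results for related problems (Qiu et al., 2023; Liu et al., 2026) might suggest that only trivial guarantees survive without these resources.

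More survives, because of two features of FactTest's formulation. The model can be sampled repeatedly on one question, and the Type I error is a fraction *of the hallucinations*. A test that rejects two incompatible answers has certainly rejected a hallucination, even if nobody knows which one. Such rejections pay for acceptances elsewhere. We compute exactly how much they can pay for.

**Our contributions are as follows.** All of them assume that one meaning agrees with each reference answer.

- We construct null calibration scores from unlabeled target questions. FactTest's threshold rule, applied to these scores, controls the Type I error for every distribution and sample size (Theorem 1).
- We give a formula for the best label-free power $\beta_\infty$ and characterize when it beats a coin flip (Theorem 2). For non-deterministic models, our test attains it up to the score error and sampling terms that do not depend on the number of possible answers (Theorem 3).
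- We prove that, on every atomless instance, source labels cannot raise the power above $\beta_\infty$ when the shift is unknown. If the density ratio is known to be at most $B$, the limit is a value $\beta_B$. It is attainable under a non-degeneracy condition, given a consistent score and the model's answer probabilities (Theorem 4).
- We bound the power that $n$ adaptively chosen target annotations can guarantee. The bound is sharp for every $n$ and every accuracy (Theorem 5).

## 2 Label-Free Factuality Testing

### 2.1 Problem Formulation

Fix $\alpha,\delta\in(0,1)$. Questions $q$ have law $P$ on a standard Borel space. Meanings lie in a countable set $\mathcal A$, which includes a symbol $\bot$ that the model never produces. The model's answer $M(q)$ has law $\pi_q$.

The reference answer $a$ has law $\eta_q$ and is independent of the model's sampling given $q$. We call $\eta$ the *key*. The answer is correct, written $y=1$, when $M(q)=a$. Thus $\eta(q,b)=\eta_q(b)$ is the regression function of Nie et al., and a question may have several possible references.

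Write $\langle g\rangle=\mathbb E\,g(q,M(q))$. The model's accuracy is $p_y=\langle\eta\rangle$. A *test* is a measurable function $f(q,b)\in[0,1]$, the probability of accepting answer $b$ to question $q$. Any extra generations or coin flips are averaged into $f$. Its Type I error and power are

$$\mathcal R_0(f)=\frac{\langle(1-\eta)f\rangle}{1-p_y},\qquad \beta(f)=1-\mathcal R_1(f)=\frac{\langle\eta f\rangle}{p_y}.$$

We set $\mathcal R_0=0$ if $p_y=1$, and assume $0<p_y<1$ whenever we discuss power. The oracle power is $\beta^*=\sup\{\beta(f):\mathcal R_0(f)\le\alpha\}$. The coin flip $f\equiv\alpha$ has Type I error and power both equal to $\alpha$.

### 2.2 Finite-sample and Distribution-free Type I Error Control

**Worst-case cost.** Let
$$\psi_f(q,a)=\sum_{b\ne a}\pi_q(b)f(q,b)+\alpha\pi_q(a)\in[0,1].$$
For any key $\sigma$, define
$$C_\sigma(f)=\mathbb E_{q\sim P,\,a\sim\sigma_q}\psi_f(q,a)=\alpha+\langle(1-\sigma)(f-\alpha)\rangle. \tag{1}$$
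The Type I error under $\sigma$ is at most $\alpha$ exactly when $C_\sigma(f)\le\alpha$.

For a distribution $\nu$ on $\mathcal A$ and a function $g:\mathcal A\to[0,1]$, put
$$c(\nu,g)=\sum_b\nu(b)g(b)+\max_b\,\nu(b)(\alpha-g(b))_+\in[0,1]. \tag{2}$$
Choosing the worst reference for each question, possibly $\bot$, gives
$$\sup_\sigma C_\sigma(f)=\mathbb E\,c(\pi_q,f(q,\cdot))=:C(f).$$
The second term of (2) is a maximum, and not a sum, because only one rejected answer can turn out to be correct. The best power among tests that are safe under every key is
$$\beta_\infty=\sup\{\beta(f):C(f)\le\alpha\}.$$

**Acceptance rule.** Take $\nu$, scores $s:\mathcal A\to[0,1]$, and a price $t>0$. Let $h_t$ be the smallest $h\ge0$ with $\sum_{b:\nu(b)>h}(t-s(b))_+\le t$. On the support of $\nu$, define
$$g_t(b)=\begin{cases}1,&s(b)>t,\\ \alpha\,(1-h_t/\nu(b))_+,&s(b)\le t.\end{cases} \tag{3}$$
For $t\le0$, set $g_t\equiv1$.

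**Lemma 1.** *The function $g_t$ maximizes $\sum_b\nu(b)s(b)g(b)-t\,c(\nu,g)$ over all $g$. The cost $c(\nu,g_t)$ is nonincreasing in $t$.*

**Calibration and threshold selection.** For a question $q$, draw $k$ answers and let $\hat\pi$ be their empirical distribution. Let $\hat\eta\in[0,1]$ be any score that depends on $q$, on $\hat\pi$ and on the answer being scored. It must be fixed independently of the calibration data. We apply (3) with $\nu=\hat\pi$ and $s=\hat\eta$.

Fix a small $\zeta>0$ for breaking ties. For each of $N$ i.i.d. *unlabeled* questions from $P$, draw such a batch, together with independent $U_i\sim\mathrm{Unif}[0,1]$ and $V_i\sim\mathrm{Unif}[0,\zeta]$. Compute
$$T_i=\sup\{t\in\mathbb R:c(\hat\pi_i,g_{i,t})>U_i\}-V_i\in[-\zeta,\infty].$$
These numbers replace the scores of annotated hallucinations. Sort them, set $T_{(N+1)}=\infty$, and use the rule of Tong et al. (2018):
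$$\hat\tau=T_{(\hat j)},\qquad \hat j=\min\{j\in[N+1]:\mathbb P(\mathrm{Bin}(N,\alpha)\le N-j)\le\delta\}.$$

The deployed test $\hat f$ abstains if $\hat\tau=\infty$. Otherwise, given $(q,M(q))$, it completes the batch with $k-1$ further answers and draws a fresh $V$. It accepts with probability $g_{\hat\tau+V}(M(q))$.

**Theorem 1.** *For every $P$, every model, every score and all $N,k\ge1$, with probability at least $1-\delta$, the test $\hat f$ has Type I error at most $\alpha$ under all keys simultaneously.*

The proof uses only that $y=1$ implies $M(q)=a$. The guarantee therefore survives a clustering that merges different meanings. It need not survive one that splits the correct meaning.

### 2.3 Type II Error Control

Let $\kappa=1-\mathbb E\max_b\pi_q(b)$. This is the smallest error rate the model can have under any key. It is positive unless the model is deterministic on almost every question.

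**Theorem 2.** *(a) The label-free limit is*
$$\beta_\infty=\alpha+\frac1{p_y}\min_{t\ge0}\Big\{(1-\alpha)\langle(\eta-t)_+\rangle+\alpha\,\mathbb E\max_{h\ge0}\Big[\sum_b\min(\pi_q(b),h)\,(t-\eta_q(b))_+-th\Big]\Big\}. \tag{4}$$

*(b) Let $\bar\eta$ be the essential supremum of $\eta(q,M(q))$. Then $\beta_\infty=\alpha$ if and only if*
$$\sum_{b:\pi_q(b)>0}(\bar\eta-\eta_q(b))\le\bar\eta\quad\text{for almost every }q.$$

*(c) We have*
$$\frac{\kappa}{(1-p_y)/\beta^*+p_y/\alpha}\le\beta_\infty\le\min\Big\{\beta^*,\frac{\alpha}{p_y}\Big\}.$$
*If the model is fully calibrated, meaning $\eta_q=\pi_q$, then*
$$\beta_\infty\ge\frac14\min\Big\{\beta^*,\frac\alpha{p_y}\Big\}\qquad\text{and}\qquad\frac{\beta_\infty}{\beta^*}\ge\frac{1-\sqrt{p_y}}{1+p_y/\alpha}.$$

Part (b) is simplest when the reference is a function of the question. In that case, *a label-free test can beat the coin flip if and only if the model can give two different wrong answers to a positive fraction of questions.*

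The bound $\alpha/p_y$ in part (c) arises because every answer might be wrong, so at most an $\alpha$ fraction can be accepted. For fully calibrated models, this is the only obstruction up to a factor of 4. For such models, labels add nothing to first order as $p_y/\alpha\to0$.

Let $\epsilon_1$ and $\epsilon_\infty$ be the $L^1$ and $L^\infty$ norms of $\hat\eta-\eta$, evaluated at $(q,M(q))$ with its batch.

**Theorem 3.** *If $\kappa>0$, then with probability at least $1-2\delta$,*
$$\beta_\infty-\beta(\hat f)\le\frac{2\beta_\infty}{\kappa}\left(\frac1{\sqrt k}+3\sqrt{\frac{\log(1/\delta)}{\alpha N}}\right)+\frac{\min\{\epsilon_1,2\alpha\epsilon_\infty\}+2\alpha\zeta}{p_y}.$$

No margin or continuity condition is needed. For a fully calibrated model, the score $\hat\eta=\hat\pi$ has $\epsilon_1\le k^{-1/2}$, so the limit is approached without any labels. In general the score may be learned from labels on another distribution. A poor score affects only the power.

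## 3 The Limit of Power under Unknown Covariate Shifts

### 3.1 Setup

A *procedure* observes $n$ pairs $(q_i,a_i)$ from a source law $\tilde P\otimes\eta$, and $N$ unlabeled questions from $P$, all independent. It may know $\pi$ completely and may be randomized. It returns a test $\hat f$. Source and target share the key, which is the covariate shift assumption.

For $B\in(1,\infty]$, call the procedure *$B$-valid* if $\mathbb P(\mathcal R_0(\hat f)>\alpha)\le\delta$ for all $(\tilde P,P,\eta)$ with $P\le B\tilde P$. For $B=\infty$ the two question laws are unrestricted. The test of Section 2 is $\infty$-valid.

Here $B$ bounds the question ratio $r=dP/d\tilde P$. The ratio used by Nie et al. is $w=r(1-\tilde p_y)/(1-p_y)$, where $\tilde p_y$ is the source accuracy.

Let $\mathcal K_B$ be the set of keys $\sigma$ with $P\otimes\sigma\le B\,\tilde P\otimes\eta$ as measures. Let $\mathcal K_\infty$ contain all keys. Define
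$$\beta_B=\sup\{\beta(f):C_\sigma(f)\le\alpha\text{ for all }\sigma\in\mathcal K_B\}.$$
For $B=\infty$ this agrees with the earlier definition.

### 3.2 The Exact Limit

**Theorem 4.** *Fix $B\in(1,\infty]$ and an instance $(\tilde P,P,\eta)$, with $P\le B\tilde P$ if $B$ is finite.*

*(a) Suppose $P$ and $\tilde P$ have no atoms. For all $n$ and $N$, every $B$-valid procedure satisfies*
$$\mathbb P\big(\beta(\hat f)>\beta_B\big)\le\delta.$$
*If $n=0$ and $B=\infty$, atoms are allowed.*

*(b) Suppose $\sup_{\sigma\in\mathcal K_B}\langle\sigma\rangle<1$, which holds whenever $\kappa>0$. Suppose also that we have scores $\hat\eta(q,b)$, independent of the samples, with $\epsilon_1\to0$. There is a $B$-valid procedure, depending on the instance only through these scores and the data, with $\beta(\hat f)\ge\beta_B-o_{\mathbb P}(1)$ as $n,N\to\infty$. For $B=\infty$ it is the black-box test of Section 2, with $k\to\infty$. For finite $B$ it uses $\pi$.*

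Part (a) holds on every atomless instance, including those with no actual shift. It holds even for a procedure that has the true key built in as its score. So when $B=\infty$, source labels can help to learn the score, but they add nothing to the attainable power.

For greedy decoding we have $\kappa=0$, and hence $\beta_\infty=\alpha$. Sampling the served answer is what makes a nontrivial guarantee possible under an unrestricted shift.

### 3.3 Adding Target Annotations

Now let the procedure know $P$ and $\pi$. It chooses $n$ questions adaptively and receives an independent reference answer for each. Call it *valid* if $\mathbb P(\mathcal R_0(\hat f)>\alpha)\le\delta$ under every key. Put $\gamma_n=1-\delta^{1/n}$ and $\gamma_0=1$.

**Theorem 5.** *Every valid procedure satisfies, for each $\gamma\in(0,1)$,*
$$\mathbb P\Big(\beta(\hat f)>\alpha+\frac{\alpha(1-p_y)}{\gamma\,p_y}\Big)\le\frac{\delta}{(1-\gamma)^{n}}.$$
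*Hence any power that it attains with probability one is at most*
$$\min\Big\{1,\ \alpha+\frac{\alpha(1-p_y)}{\gamma_n\,p_y}\Big\}. \tag{5}$$
*For every $n\ge0$ and $p_y\in(0,1)$, there are instances on which valid procedures come arbitrarily close to (5) with probability one.*

At $n=0$, (5) is $\min\{1,\alpha/p_y\}$. For large $n$ we have $\gamma_n\approx\log(1/\delta)/n$. Each further $\log(1/\delta)$ annotations then raise the bound by about $\alpha(1-p_y)/p_y$, until it reaches 1.

## 4 Examples

We use two solvable instances to answer two questions. **Q1:** How close can a label-free test come to the oracle? **Q2:** What does an unknown density ratio cost when it is bounded?

### 4.1 A Model That Knows or Guesses

On a fraction $\rho$ of questions, the model always gives the correct answer. On the rest, its answer and the reference are independent and uniform over the same $m\ge2$ candidates. Then $p_y=\rho+(1-\rho)/m$ and $\beta^*=\alpha+(1-\alpha)\rho/p_y$.

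The expression in braces in (4) is decreasing for $t\le1/(m-1)$ and increasing for $t\ge1$. Between these points it equals
$$(1-\alpha)\rho(1-t)+\alpha(1-\rho)\frac{(m-1)t-1}{m}.$$
Comparing the two endpoints gives
$$\beta_\infty=\alpha+\frac{m-2}{p_y}\min\Big\{\frac{\alpha(1-\rho)}m,\ \frac{(1-\alpha)\rho}{m-1}\Big\}.$$
For $\alpha=0.05$ and $m=100$, the values are:

| $\rho$ | FactTest with no labels | Coin flip | $\beta_\infty$ | Oracle $\beta^*$ |
|---|---|---|---|---|
| 0.02 | 0 | 0.05 | 0.681 | 0.688 |
| 0.05 | 0 | 0.05 | 0.832 | 0.848 |
| 0.20 | 0 | 0.05 | 0.238 | 0.963 |
| 0.50 | 0 | 0.05 | 0.099 | 0.991 |

Labels are almost unnecessary on the hard tasks. On the easier tasks, most of the oracle's power is out of reach without them.

### 4.2 A Bounded Shift That Is Not There

Let $P=\tilde P$ be atomless, let the model be deterministic, and let $\alpha\le0.1$. The answer is correct with probability $0.9$ on half of the questions and $0.1$ on the other half. The remaining mass of the key is on $\bot$. The oracle has power $9\alpha$.

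For $1<B\le9$, the set $\mathcal K_B$ contains the key whose error rates on the two halves are $B/10$ and $1-B/10$. Suppose a test accepts at average rates $x$ and $z$ on the two halves. Safety under this key requires $(B/10)x+(1-B/10)z\le\alpha$. The power $0.9x+0.1z$ is then at most $9\alpha/B$.

The constant rates $x=10\alpha/B$ and $z=0$ attain this value. They are safe throughout $\mathcal K_B$, where the first error rate is at most $B/10$ and the second is at least $1-B/10$. Thus
$$\beta_B=\max\{9/B,\ 1\}\,\alpha.$$
By Theorem 4, no way of estimating the density ratio can recover the lost factor and remain $B$-valid.

## 5 Related Work

**Self-consistency of LLMs.** Disagreement among sampled answers is a standard signal of hallucination (Manakul et al., 2023; Kuhn et al., 2023). Mündler et al. (2024) use the observation that a self-contradiction proves that some output is false. Pang et al. (2025) calibrate an atypicality score without labels. Closest in spirit is Kato (2026), who combines a worst case over logically possible labels with a minimax theorem to obtain sharp label-free lower bounds on calibration error. To our knowledge, a label-free guarantee on the Type I error, and the optimal power under it, are new.

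**Neyman–Pearson classification.** The order-statistic rule is due to Tong et al. (2018). Nie et al. (2024) apply it to factuality and analyze its Type II error. Both require samples known to be null, whereas we manufacture the calibration scores. Our passage from a family of keys to a single key follows the classical method of least favorable distributions (see Huber and Strassen, 1973).

**Covariate shift.** Park et al. (2022) use rejection sampling to calibrate under shift, and Pournaderi (2026) gives sharp rates for a known ratio. For an unknown ratio, Qiu et al. (2023) show that prediction sets with finite-sample guarantees are essentially uninformative. Liu et al. (2026) construct bounded-ratio instances on which selective risk cannot be consistently certified together with a coverage floor. For the Type I criterion, Theorem 4 goes beyond hard instances and gives the attainable power on each atomless, non-degenerate instance.

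The proof of Theorem 4(a) uses the resampling device of Barber (2020). The certificate for finite $B$ uses the quantile duality of Rockafellar and Uryasev (2000), which also underlies sharp sensitivity analysis (Dorn and Guo, 2023).

## 6 Conclusion: Summary and Limitations

**Summary.** When only one meaning agrees with the reference, FactTest's Type I guarantee can be obtained without annotations or a density ratio. The resulting limit on power is given by (4). On atomless instances, source labels cannot lift this limit under an unrestricted shift. A known bound $B$ on the shift replaces it by $\beta_B$.

**Limitations.** Theorem 3 needs the score to approximate $\eta$ itself, whereas Nie et al. allow an unknown increasing transformation. We do not claim that its rates in $N$ and $k$ are optimal. The procedure for finite $B$ is valid in finite samples, but its power guarantee is asymptotic and it is not designed for efficient computation. The atomless assumption excludes settings in which target questions recur in the annotated data. We report no experiments on language models.

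## A Derivation and Proof

### Proof of Lemma 1

For $t\le0$, the choice $g\equiv1$ maximizes both $\sum\nu sg$ and $c(\nu,g)$, so it is optimal.

Let $t>0$. The maximum in (2) is at most $\alpha h$ exactly when $g(b)\ge\alpha(1-h/\nu(b))_+$ on the support of $\nu$. We may therefore maximize $\sum\nu(s-t)g-t\alpha h$ jointly over $h\ge0$ and such $g$. For fixed $h$, the best choice is (3) with $h$ in place of $h_t$. The optimal value is
$$\sum_b\nu(b)(s(b)-t)_+-\alpha\min_{h\ge0}\Big[th+\sum_b(\nu(b)-h)_+(t-s(b))_+\Big]. \tag{6}$$
The bracket is convex in $h$, with right derivative $t-\sum_{b:\nu(b)>h}(t-s(b))_+$. So $h_t$ minimizes it. Formula (6) also gives the optimal value at $t=0$.

For $t<t'$, add the inequalities stating that $g_t$ is optimal at $t$ and $g_{t'}$ is optimal at $t'$. This gives $(t'-t)(c(\nu,g_t)-c(\nu,g_{t'}))\ge0$. ∎

### Proof of Theorem 1

For real $\tau$, let $\Gamma(\tau)=\mathbb E\,c(\hat\pi,g_{\tau+V})$, where the expectation is over a fresh question, batch and $V$.

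Write $T=S-V$ for a calibration score. By Lemma 1, $S>t$ implies $c(\hat\pi,g_t)>U$, which in turn implies $S\ge t$. Since $V$ is continuous and independent of $S$, we have $\mathbb P(S=\tau+V)=0$. Hence
$$\Gamma(\tau)=\mathbb P(T>\tau), \tag{7}$$
and $\Gamma$ is continuous and nonincreasing.

Let $\tau_0=\inf\{\tau:\Gamma(\tau)\le\alpha\}$, with $\inf\emptyset=\infty$. Then $\mathbb P(T<\tau_0)\le1-\alpha$. The event $\hat\tau<\tau_0$ requires at least $\hat j$ scores below $\tau_0$. Its probability is therefore at most $\mathbb P(\mathrm{Bin}(N,1-\alpha)\ge\hat j)\le\delta$. Outside this event, either $\hat\tau=\infty$ and the test abstains, or $\Gamma(\hat\tau)\le\alpha$.

In the second case, fix any key and write $g=g_{\hat\tau+V}$. The $k$ answers are exchangeable. So, given $(q,a,V,\hat\pi)$, the served answer has law $\hat\pi$. Using $y\le\mathbb I\{M(q)=a\}$, we get
$$\begin{aligned}\mathbb E\big[(1-y)(g(M(q))-\alpha)\big]&=\mathbb E\,g(M(q))-\alpha+\mathbb E\big[y\,(\alpha-g(M(q)))\big]\\&\le\mathbb E\Big[\sum_b\hat\pi(b)g(b)+\hat\pi(a)(\alpha-g(a))_+\Big]-\alpha\\&\le\Gamma(\hat\tau)-\alpha\le0.\end{aligned}$$
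This says that $\mathcal R_0(\hat f)\le\alpha$. ∎

### Proof of Theorem 2

(a) First suppose $\kappa>0$. The functional $C$ is convex, and $C(0)=\alpha(1-\kappa)<\alpha$. We use Lagrange duality (Luenberger, 1969, §8.6): a convex program with finite value and a strictly feasible point has no duality gap, and its dual optimum is attained. Thus
$$p_y\beta_\infty=\min_{t\ge0}\Big\{\alpha t+\sup_f\big[\langle\eta f\rangle-tC(f)\big]\Big\}.$$
The supremum separates over questions. It equals the expectation of (6) with $\nu=\pi_q$ and $s=\eta_q$, since the maximizer (3) is measurable in $q$. Substituting the identities
$$(\pi-h)_+=\pi-\min(\pi,h),\qquad \langle(t-\eta)_+\rangle=t-p_y+\langle(\eta-t)_+\rangle$$
gives (4).

If $\kappa=0$, then $C(f)=\langle\max(f,\alpha)\rangle$, so $\beta_\infty=\alpha$. In this case the expression in braces in (4) is nonnegative and vanishes at $t=1$.

(b) Both terms in the braces are nonnegative. The first vanishes exactly when $t\ge\bar\eta$. For such $t$, the function of $h$ in the second term is concave and is zero at $h=0$. Its right derivative there is
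$$\sum_{b:\pi_q(b)>0}(t-\eta_q(b))-t.$$
The second term vanishes exactly when this derivative is at most zero for almost every $q$. The derivative is nondecreasing in $t$, so it suffices to check $t=\bar\eta$.

(c) If $C(f)\le\alpha$, then $\mathcal R_0(f)\le\alpha$ and $p_y\beta(f)\le\langle f\rangle\le\alpha$. This proves the upper bound.

For the lower bound, put $A=\alpha(1-p_y)+p_y\beta^*$, so that $A\ge\alpha$. Any $f$ with $\mathcal R_0(f)\le\alpha$ has $\langle f\rangle\le A$. With $\theta=\kappa\alpha/A\le1$, we get $C(\theta f)\le\theta A+\alpha(1-\kappa)=\alpha$. Hence $\beta_\infty\ge\theta\beta^*$, which is the stated bound. It implies both
$$\beta_\infty\ge\frac\kappa2\min\Big\{\beta^*,\frac\alpha{p_y}\Big\}\qquad\text{and}\qquad\frac{\beta_\infty}{\beta^*}\ge\frac{\kappa}{1+p_y/\alpha}.$$

If $\eta_q=\pi_q$, then $1-\kappa\le(\mathbb E\sum_b\pi_q(b)^2)^{1/2}=\sqrt{p_y}$. When $p_y\le1/4$, this gives $\kappa\ge1/2$. When $p_y>1/4$, the coin flip already has power at least $\alpha/(4p_y)$. ∎

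### Proof of Theorem 3

Put
$$\ell=\log(1/\delta),\qquad \Delta=3\sqrt{\ell/(\alpha N)},\qquad \theta=1-2(k^{-1/2}+\Delta)/\kappa.$$
The claim is trivial if $\theta\le0$. So assume $\theta>0$, which forces $k\ge2$ and $\Delta<\kappa/2$.

**1) Empirical costs.** The distribution $\hat\pi$ is the average of the empirical distributions of all pairs in the batch. By convexity of the maximum,
$$\mathbb E\max_b\hat\pi(b)\le\tfrac12+\tfrac12\,\mathbb E\sum_b\pi_q(b)^2\le1-\kappa/2.$$
Also, $\mathbb E\|\hat\pi-\pi_q\|_\infty\le(\mathbb E\|\hat\pi-\pi_q\|_2^2)^{1/2}\le k^{-1/2}$.

Fix $f$ with $C(f)\le\alpha$. The first term of (2) is linear in $\nu$, and the second is $\alpha$-Lipschitz in the supremum norm. So $\mathbb E\,c(\hat\pi,f)\le\alpha(1+k^{-1/2})$. By convexity in the test,
$$\mathbb E\,c(\hat\pi,\theta f)\le\theta\alpha(1+k^{-1/2})+(1-\theta)\alpha(1-\kappa/2)\le\alpha(1-\Delta). \tag{8}$$

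**2) The threshold uses almost all of the budget.** Comparing $g_t$ with $0$ in Lemma 1 gives $\Gamma(\tau)\le\alpha(1-\kappa/2)+1/\tau$ for $\tau>0$. Also $\Gamma(-\zeta)=1$. By continuity, some finite $\tau_1$ has $\Gamma(\tau_1)=\alpha(1-\Delta)$.

Let $\mu=\alpha N$ and $X=\#\{i:T_i>\tau_1\}$. By (7), $X$ is binomial with mean $\mu-3\sqrt{\mu\ell}$. Bernstein's inequality gives, with probability at least $1-\delta$,
$$X\le\mu-3\sqrt{\mu\ell}+\sqrt{2\mu\ell}+2\ell/3\le\mu-\sqrt{2\mu\ell}.$$
The last step uses $\sqrt{\ell/\mu}<1/6$.

Chernoff's bound gives $\mathbb P(\mathrm{Bin}(N,\alpha)\le\mu-\sqrt{2\mu\ell})\le\delta$. Hence $\hat j\le N-X$, and so $\hat\tau\le\tau_1$. Combining this with the proof of Theorem 1, with probability at least $1-2\delta$ the threshold is finite and
$$\alpha(1-\Delta)\le\Gamma(\hat\tau)\le\alpha. \tag{9}$$

**3) Comparison of power.** Condition on calibration data satisfying (9). Put $t=\hat\tau+V$ and $g=g_t$. Since $\hat\tau\ge-\zeta$, we can write $t=\hat\tau_++V'$ with $|V'|\le\zeta$. Lemma 1, together with (8) and (9), gives
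$$\mathbb E\sum_b\hat\pi\hat\eta\,(g-\theta f)\ge\mathbb E\big[t\,(c(\hat\pi,g)-c(\hat\pi,\theta f))\big]\ge-2\alpha\zeta.$$

Replacing $\hat\eta$ by $\eta$ changes the left side by at most $\epsilon_1$. It also changes it by at most $2\alpha\epsilon_\infty$, because both tests accept at rate at most $\alpha$. By exchangeability, the left side then becomes $p_y(\beta(\hat f)-\theta\beta(f))$. Taking the supremum over $f$ proves the theorem. ∎

### Proof of Theorem 4(a)

**1) One key rules out all tests that are too powerful.** Fix $\epsilon>0$ and let $K=\{f:\beta(f)\ge\beta_B+\epsilon\}$. We may assume that $K$ is nonempty. It is convex and weakly compact in $L^2(P\otimes\pi)$. By (1), each $C_\sigma$ is affine and weakly continuous.

By the definition of $\beta_B$, the open sets $\{C_\sigma>\alpha\}$, for $\sigma\in\mathcal K_B$, cover $K$. Choose a finite subcover indexed by $\sigma_1,\dots,\sigma_d$. The image of $K$ under $(C_{\sigma_1},\dots,C_{\sigma_d})$ is compact, convex and disjoint from $(-\infty,\alpha]^d$. A strictly separating hyperplane has a nonnegative normal, which we scale to sum to one.

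Let $\sigma$ be the corresponding mixture of the $\sigma_i$. Then $\sigma\in\mathcal K_B$, and $C_\sigma>\alpha$ throughout $K$. It remains to show that, under the true data law,
$$\mathbb P(C_\sigma(\hat f)>\alpha)\le\delta. \tag{10}$$
The theorem then follows by letting $\epsilon\downarrow0$.

If $n=0$ and $B=\infty$, the data law does not depend on the key. In that case (10) is validity under $\sigma$.

**2) Hiding that key in a covariate shift.** Let $S=\tilde P\otimes\eta$ and $P^\sigma=P\otimes\sigma$.

- If $B<\infty$, take $\omega=1/B$ and $R=(S-\omega P^\sigma)/(1-\omega)$. This is a probability measure because $\sigma\in\mathcal K_B$.
- If $B=\infty$, take any small $\omega>0$ and $R=S$.

Put $S'=\omega P^\sigma+(1-\omega)R$. It equals $S$ in the first case, and is within total variation $\omega$ of $S$ in the second.

Draw a list $Z$ of $J$ independent pairs from $P^\sigma$, and independently a list $Z'$ of $J$ pairs from $R$. The question marginals are atomless, so all $2J$ questions are distinct almost surely. Define an instance as follows.

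- Each listed question has its listed answer as its sure reference. All other questions have reference $\bot$.
- The target is uniform on the questions of $Z$.
- The source is uniform on $Z$ with probability $\omega$, and uniform on $Z'$ otherwise.

This is a covariate shift with ratio at most $1/\omega$. Apply validity to each realization of the lists and average. This gives
$$\mathbb P\Big(\frac1J\sum_{z\in Z}\psi_{\hat f}(z)>\alpha\Big)\le\delta. \tag{11}$$

**3) The procedure cannot detect the construction.** Its data consist of $n+N$ draws with replacement from the lists. Couple them with draws that choose between the lists in the same way but take entries without replacement. The two data sets agree except with probability at most $(n+N)^2/J$.

Without replacement, the data have law $(S')^n\otimes P^N$. Given the data, the positions used and the procedure's randomness, the unused entries of $Z$ are i.i.d. from $P^\sigma$. There are at least $J-n-N$ of them, and $\psi_{\hat f}\in[0,1]$. By Chebyshev's inequality, the average in (11) therefore differs from $C_\sigma(\hat f)$ by $o_{\mathbb P}(1)$ as $J\to\infty$.

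It follows that $\mathbb P(C_\sigma(\hat f)>\alpha+\epsilon')\le\delta$ under $(S')^n\otimes P^N$, for every $\epsilon'>0$. Letting $\epsilon'\downarrow0$ proves (10) for finite $B$. For $B=\infty$, replacing $S'$ by $S$ adds at most $n\omega$ to the probability, and we let $\omega\downarrow0$. ∎

### Proof of Theorem 4(b)

For $B=\infty$, the hypothesis is $\kappa>0$. Apply Theorems 1 and 3 with $k\to\infty$, $\zeta\to0$ and confidence parameter $\min\{\delta,1/N\}$.

Now let $B<\infty$. For a function $u$ of the question with values in $[0,1]$, put
$$\bar C(f,u)=\mathbb E_Pu(q)+B\,\mathbb E_{\tilde P\otimes\eta}(\psi_f(q,a)-u(q))_+.$$
Since $\psi_f\le u+(\psi_f-u)_+$, we have $C_\sigma(f)\le\bar C(f,u)$ for every $\sigma\in\mathcal K_B$, including $\sigma=\eta$.

Equality holds for a suitable pair $(\sigma,u)$. Let $u(q)$ be the least value in $[0,1]$ with $B\eta_q(\psi_f>u(q))\le r(q)$. Then $B\eta_q(\psi_f\ge u(q))\ge r(q)$. Where $r(q)>0$, define $r(q)\sigma_q$ as follows. It equals $B\eta_q$ on $\{\psi_f>u\}$ and zero on $\{\psi_f<u\}$. On $\{\psi_f=u\}$, it is the fraction of $B\eta_q$ that brings its total mass to $r(q)$. For every $q$,
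$$r(q)\sum_a\sigma_q(a)\psi_f(q,a)=r(q)u(q)+B\sum_a\eta_q(a)(\psi_f(q,a)-u(q))_+,$$
with both sides zero if $r(q)=0$. Integrating against $\tilde P$ gives
$$\min_u\bar C(f,u)=\sup_{\sigma\in\mathcal K_B}C_\sigma(f). \tag{12}$$

Enumerate all pairs $(f_j,u_j)$ of rational-valued simple functions, with values in $[0,1]$, built on fixed countable generating algebras. These pairs are dense in $L^1$ for every instance.

Let $J=\min(n,N)$. For each $j\le J$, let $\hat C_j$ be the empirical version of $\bar C(f_j,u_j)$ plus
$$\big(N^{-1/2}+Bn^{-1/2}\big)\sqrt{\log(2J/\delta)/2}.$$
Among the indices with $\hat C_j\le\alpha$, return the $f_j$ that maximizes the target sample average of $\sum_b\pi_q(b)\hat\eta(q,b)f_j(q,b)$. If there is no such index, abstain. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $\hat C_j\ge C_\eta(f_j)$ for all $j\le J$. So the procedure is $B$-valid.

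To bound its power, fix $\epsilon\in(0,1)$ and a feasible $f$ with $\beta(f)>\beta_B-\epsilon$. By hypothesis, $\sup_{\sigma\in\mathcal K_B}C_\sigma(0)=\alpha\sup_{\sigma\in\mathcal K_B}\langle\sigma\rangle<\alpha$. So $(1-\epsilon)f$ is strictly feasible.

Both $\bar C$ and $\beta$ are continuous in $L^1(\tilde P\otimes\pi)\times L^1(\tilde P)$. By (12), some index $j_0$ therefore has $\bar C(f_{j_0},u_{j_0})<\alpha$ and $\beta(f_{j_0})>\beta_B-3\epsilon$. This index is eligible with probability tending to one.

By Hoeffding's inequality again, the selection criterion is within $\epsilon_1+o_{\mathbb P}(1)$ of $p_y\beta(f_j)$, uniformly over $j\le J$. Hence $\beta(\hat f)\ge\beta_B-3\epsilon-o_{\mathbb P}(1)$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### Proof of Theorem 5

Let $\sigma$ be the key that follows $\eta$ with probability $1-\gamma$ and returns $\bot$ otherwise. Couple the annotations under the two keys so that, independently of the run under $\eta$, all $n$ are left unchanged with probability $(1-\gamma)^n$. Then every event has at least $(1-\gamma)^n$ times as much probability under $\sigma$ as under $\eta$. Validity under $\sigma$ gives
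$$\mathbb P_\eta(C_\sigma(\hat f)>\alpha)\le\delta(1-\gamma)^{-n}.$$

On the answers that the model produces, $1-\sigma=(1-\eta)+\gamma\eta$. By (1), $C_\sigma(f)\le\alpha$ therefore implies
$$\gamma p_y(\beta(f)-\alpha)\le\langle(1-\eta)(\alpha-f)\rangle\le\alpha(1-p_y).$$
This proves the probability bound. The bound is below one whenever $\gamma<\gamma_n$, so letting $\gamma\uparrow\gamma_n$ proves (5).

For sharpness, let the model be deterministic and correct on a fraction $p_y$ of questions. On the rest, let it be uniform over $m$ wrong answers. The procedure annotates $n$ independent questions of the first kind, and abstains on everything if it finds an error. Otherwise it rejects all answers of the second kind, and accepts those of the first kind with probability
$$x=\min\Big\{1,\ \alpha+\frac{\alpha(1-p_y)(1-1/m)}{\gamma_np_y}\Big\}.$$

To check validity, take any key and let $e$ be its error rate on the first kind. If $e>\gamma_n$, all the checks pass with probability at most $\delta$. If $e\le\gamma_n$, we use that the error rate on the second kind is at least $1-1/m$ under every key. The cost (1) then exceeds $\alpha$ by at most
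$$p_y\gamma_n(x-\alpha)-\alpha(1-p_y)(1-1/m)\le0.$$
So the procedure is valid. Under the true key its power is $x$ with probability one, and $x$ tends to (5) as $m\to\infty$. ∎
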